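# The Price of Reusing the Holdout Set in Online Selective Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to calibrate an online selective prediction interval is to apply the current selection rule to all earlier observations and take a conformal quantile of the residuals that pass. Those observations also shaped the rule, so the method is not exactly valid. We determine its worst-case false coverage-statement rate (FCR) over all distributions and all decision-driven rules. At level $\alpha$ and effective horizon $H$, the worst case is, to first order,
$$
\frac{\min\{\log(1/\alpha),\ \log\log H\}}{1/\alpha-\log^*H},
$$
where $\log^*$ is the iterated logarithm and $\alpha\log^*H$ is bounded away from one. Once $H$ is a tower of exponentials of height about $1/\alpha$, a threshold rule drives the FCR to one. Every method that uses only the picked residuals breaks down in the same way, unless its intervals are always unbounded. At a fixed time the loss is much smaller: selection-conditional coverage drops by at most one standard error, up to a lower-order term, and this is attained. A sharp Chernoff bound for reused data gives an explicit correction.

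## 1 Introduction

Conformal prediction turns any fitted model into prediction intervals (PIs) with distribution-free coverage (Vovk et al., 2005). In screening problems, units arrive one at a time and an interval is wanted only for those that are selected. The standard for selection often moves with earlier decisions, as it does under a budget or in online multiple testing.

Formally, pairs $Z_t=(X_t,Y_t)$ arrive for $t=1,2,\dots$, and $Y_t$ is revealed at the end of round $t$. A rule $\Pi_t$ gives the decision $S_t=\Pi_t(X_t)\in\{0,1\}$, and a PI $\mathcal I_t$ is reported when $S_t=1$. Write $N_T=\sum_{t\le T}S_t$. The two usual criteria are the false coverage-statement rate (Benjamini and Yekutieli, 2005; Weinstein and Ramdas, 2020),
$$
\mathrm{FCR}(T)=\mathbb E\left[\frac{\sum_{t\le T}S_t\mathbf 1\{Y_t\notin\mathcal I_t\}}{1\vee N_T}\right],
$$
and the selection-conditional coverage (SCC), $\mathbb P\{Y_t\in\mathcal I_t\mid S_t=1\}$.

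The CAP framework of Bao et al. (2024) calibrates on a subset picked from all historical data. For decision-driven rules it offers two picks. The *adaptive* pick is exactly valid, but it re-evaluates past rules and can leave too few points for a bounded interval. The *nonadaptive* pick keeps every earlier point that the current rule would select.

Bao et al. use the nonadaptive pick for the decision-driven rules in their main experiments. Their guarantee for it contains an error term, which they control for nonincreasing and eventually stable rules. Sale and Ramdas (2025) showed by example that it can undercover. This leaves open how much is lost, in general, by calibrating on the data that drove the selection.

### 1.1 Our approach: tracking the conditional mean of the holdout set

Given the decisions, the past observations are independent but no longer identically distributed. We study their conditional mean measure, which after centering is a martingale with at most one unit of variance per round. A rule can hurt calibration by finding a region with too few large residuals, or a region with too many small ones. We measure both effects sharply. The contributions are as follows.

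1. We determine the worst-case FCR of the nonadaptive pick, including the leading constant, jointly in the level, the horizon and the initial holdout size (Theorem 1). No stability or monotonicity is assumed.
2. We prove that no method based on the picked residuals alone controls the FCR at all horizons, unless it never reports a bounded interval (Theorem 2). At horizon $T$, a bounded interval requires $(1+o(1))\log^*T$ picked points, and this many suffice.
3. We show that the worst-case loss of SCC is one standard error, and give an explicit FCR bound for rules that select often (Theorem 3).
4. We prove a dimension-free Chernoff bound for data that have been examined through binary questions (Theorem 4). It yields a closed-form correction with training-conditional coverage.

An example shows the mechanism behind the breakdown. Let $X_t$ be uniform on $[0,1]$ with residual $X_t$, and select when $X_t\le c/t$. If $c$ is tiny, the point eventually selected is far smaller than the typical sample minimum. Now raise $c$ and wait for a second such point, and so on. After about $1/\alpha$ repetitions, the pick consists of $1/\alpha$ abnormally small residuals, and nearly every later selection is missed. Each repetition costs one exponential in the horizon. The upper bound in Theorem 1 shows that no rule can do this faster, to first order in the number of exponentials.

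### 1.2 Outline

Section 2 describes the procedure and related work. Section 3 treats the FCR, and Section 4 treats coverage at a fixed time. Section 5 concludes. All proofs are in the Appendix.

## 2 Online selective conformal prediction

### 2.1 CAP with the nonadaptive pick

Throughout, $Z_1,Z_2,\dots$ are i.i.d. with an arbitrary law $P$. The model $\widehat\mu$ is fixed, and $R_t=R(Z_t)=|Y_t-\widehat\mu(X_t)|$. Our upper bounds hold for any fixed score $R$, with ties allowed. The first $n\ge0$ observations form the initial holdout set, so $\Pi_t\equiv0$ for $t\le n$.

**Definition 1.** Let $\mathcal G_t=\sigma(S_1,\dots,S_t)$. A selection rule is *decision-driven* if $\Pi_t$ is determined by $S_1,\dots,S_{t-1}$.

This is the class studied by Weinstein and Ramdas (2020) and Bao et al. (2024). Independent side data are covered by conditioning on them.

**Algorithm 1** (nonadaptive pick; Bao et al., 2024). Whenever $S_t=1$:

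1. Pick $\widehat{\mathcal C}_t=\{s<t:\Pi_t(X_s)=1\}$.
2. Let $q_t$ be the $\lceil(1-\alpha)(|\widehat{\mathcal C}_t|+1)\rceil$-th smallest of $\{R_s\}_{s\in\widehat{\mathcal C}_t}$, or $\infty$ if there is none.
3. Report $\mathcal I_t=\widehat\mu(X_t)\pm q_t$.

The algorithm evaluates only the current rule. Past rules need not be known.

### 2.2 Related work

Exact online methods restore exchangeability by replaying the selection. The adaptive pick of CAP and EXPRESS (Sale and Ramdas, 2025) evaluate past rules on candidate calibration points. PEMI (Zheng and Jin, 2026) reruns the selection on permuted data, extending the offline swapping method of Jin and Ren (2025). OnlineSCI (Humbert et al., 2025) instead updates a threshold from coverage feedback at selected times. These works propose replacements for Algorithm 1, which Sale and Ramdas call S-FULL. To our knowledge, its worst-case error has not been bounded before.

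*Table 1: Guarantees under decision-driven selection.*

| Method | Replays the selection | Guarantee |
|---|---|---|
| Adaptive pick, EXPRESS | Yes | Exact SCC and FCR control |
| PEMI | Yes | Exact SCC; FCR control by conditioning on the trajectory |
| OnlineSCI | No | Pathwise error bound with a remainder |
| Algorithm 1, Bao et al. (2024) | No | Valid for nonincreasing rules; asymptotically valid for eventually stable rules |
| Algorithm 1, this paper | No | Sharp worst-case SCC and FCR over all rules |

Worst-case analyses of simple methods include the $2\alpha$ bound for the jackknife+ (Barber et al., 2021) and the $\alpha(1+\log(1/\alpha))$ bound for the Benjamini–Hochberg procedure (Su, 2018). The latter rate appears in one regime of Theorem 1.

Data reuse is the subject of adaptive data analysis (Dwork et al., 2015). The work closest to Theorem 4 is Blanc (2023), who shows that queries with few outputs on random subsamples cause little bias. In our model the analyst chooses the observation to be queried, and we obtain the sharp constant. The proof bounds a penalized Shtarkov sum (Shtarkov, 1987; Liu et al., 2024; Jia et al., 2025), with weights modeled on the add-half rule of Krichevsky and Trofimov (1981).

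## 3 Worst-case FCR for decision-driven selection

### 3.1 The sharp bound

Let $\mathrm{FCR}^*(\alpha,n,T)$ be the supremum of $\mathrm{FCR}(T)$ for Algorithm 1 over all $P$ and all decision-driven rules. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$ and $\log^*x=\min\{j\ge0:x\le\mathrm{tow}(j)\}$. No miscoverage is possible before time $n\vee\alpha^{-1}$, so we define
$$
H=\frac{T}{n\vee\alpha^{-1}},\qquad \ell=\min\{\log(1/\alpha),\ \log\log(eH)\}.
$$

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $\alpha,n,T$ with $H\ge1$ and $\alpha\log^*H\le1-\eta$,*
$$
\frac{(1-\eta)\,\ell}{\alpha^{-1}-\log^*H}-C_\eta\alpha\ \le\ \mathrm{FCR}^*(\alpha,n,T)\ \le\ \frac{(1+\eta)\,\ell}{\alpha^{-1}-\log^*H}+C_\eta\alpha .
$$

The inflation factor $\mathrm{FCR}^*/\alpha$ therefore passes through three regimes. It first grows like $\log\log H$. It then stays near $\log(1/\alpha)$, from $H\approx e^{1/\alpha}$ up to towers of height $o(1/\alpha)$. Finally it rises again as $\log^*H$ approaches $1/\alpha$. In the first two regimes the lower bound is attained by threshold rules on a single feature.

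**Remark 3.1.** Since $\log^*H\le4$ for $H\le10^{10^6}$, the third regime matters for what can be proved, and not for any real data stream. The constant $C_\eta$ is not made explicit, so Theorem 1 is sharp as $\ell\to\infty$ and gives no numerical guarantee at a fixed level. The bounds in Section 4 have explicit constants.

### 3.2 Breakdown of calibration on the picked residuals

One might hope to obtain a guarantee for all horizons by using a more conservative quantile, or by widening the interval. The next theorem rules out every such repair.

**Theorem 2.** *Let $q$ be any map from finite multisets of residuals to $[0,\infty]$, and report $\widehat\mu(X_t)\pm q(\{R_s\}_{s\in\widehat{\mathcal C}_t})$. Suppose $q$ is finite at some multiset of size $J\ge1$. For every $\varepsilon\in(0,1)$ there are a law $P$ and a decision-driven rule such that*
$$
\mathrm{FCR}(T)\ge1-\varepsilon\qquad\text{for all }T\ge(n+J+1)\,\mathrm{tow}\big(J+\log^*(J/\varepsilon)+C\big),
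$$
*where $C$ is an absolute constant.*

*For Algorithm 1 one may take $J=\lceil1/\alpha\rceil-1$, $X_t$ uniform on $[0,1]$, $R_t=X_t$, and $S_t=\mathbf 1\{X_t\le c(N_{t-1})/t\}$ for $t>n+J+1$, with a deterministic function $c$.*

Together, Theorems 1 and 2 locate the breakdown of Algorithm 1 at tower height $(1+o(1))/\alpha$. They also identify the smallest usable calibration set.

**Corollary 3.1.** *Fix $n$ and $\varepsilon>0$, and let $T\to\infty$. Any method as in Theorem 2 that is finite at a multiset of size between $1$ and $(1-\varepsilon)\log^*T$ has worst-case FCR tending to one. Algorithm 1 with $1/\alpha=(1+\varepsilon)\log^*T$ reports a bounded interval whenever $|\widehat{\mathcal C}_t|\ge(1+\varepsilon)\log^*T$, and its worst-case FCR tends to zero.*

## 4 Coverage at a fixed time

### 4.1 Selection-conditional coverage

Let $m_t=(t-1)\mathbb P(S_t=1)$. A coverage rate estimated from $m_t$ independent points has standard error $\sqrt{\alpha(1-\alpha)/m_t}$.

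**Theorem 3.** *Algorithm 1 has the following properties.*

1. *For every $P$, every decision-driven rule and every $t$ with $m_t>0$,*
$$
\mathbb P\{Y_t\notin\mathcal I_t\mid S_t=1\}\le\alpha+\sqrt{\frac{\alpha(1-\alpha)}{m_t}}+\frac{1+2\alpha}{m_t}.
$$
2. *Fix $\alpha$, $n$ and $\varepsilon>0$. For every large $t$ there are $P$ and a decision-driven rule, with $m_t/t$ bounded away from zero, for which the left side is at least $\alpha+(1-\varepsilon)\sqrt{\alpha(1-\alpha)/m_t}$.*
3. *For every $P$, every decision-driven rule and every $T>n$,*
$$
\mathrm{FCR}(T)\le\alpha+3\sqrt{\log\Big(\frac{eT}{n\vee1}\Big)\ \mathbb E\Big[\frac1{1\vee N_T}\Big]}.
$$

Part 3 shows that the FCR is asymptotically controlled when the rule makes many more than $\log T$ selections. This supports the use of the nonadaptive pick by Bao et al. (2024) without their stability condition.

### 4.2 Training-conditional coverage

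The cost of one standard error is not special to conformal prediction. Consider an analyst who asks questions of the form "is $Z_i\in B$?" about $Z_1,\dots,Z_m$. Both $i$ and $B$ may depend on earlier answers, and each observation is asked about at most $b$ times. Decision-driven selection has $b=1$. Larger $b$ covers multi-stage screening and delayed binary feedback on labels.

**Theorem 4.** *Fix $z>0$. Let a bounded function $f$ and a number $u$ be chosen from the answers, always satisfying*
$$
m\,\sup_{\lambda\ge0}\Big\{\lambda u-\log\int e^{\lambda f}\,dP\Big\}\ge\frac{z^2}2 .
$$
*Then*
$$
\mathbb P\Big\{\frac1m\sum_{i=1}^mf(Z_i)\ge u\Big\}\le\exp\Big(-\frac{z^2}2+z\sqrt{2^b-1}\Big).
$$

On fresh data, $b=0$ and this is Chernoff's bound. The inequalities of Hoeffding, Bennett and Bernstein thus carry over to reused data.

**Remark 4.1.** For $b=1$ the coefficient of $z$ cannot be reduced, as a standard overfitting example shows. Let $Z_i$ be uniform on $\{\pm1\}^m$, and ask for its $i$-th coordinate $e_i$. Take $f(x)=m^{-1/2}\sum_ie_ix_i$ and $u=z/\sqrt m$, which satisfy the hypothesis. Then $m^{-1/2}\sum_if(Z_i)$ converges to $N(1,1)$, whose tail at $z$ is $\exp(-z^2/2+z-O(\log z))$.

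**Corollary 4.1.** *For $\delta\in(0,1)$ put $z=1+\sqrt{1+2\log(2/\delta)}$, $c=|\widehat{\mathcal C}_t|$ and*
$$
k=\big\lfloor\alpha c-z\sqrt{\alpha(1-\alpha)}\,(\sqrt c+z)-\alpha z^2/6\big\rfloor .
$$
*In Algorithm 1, replace $q_t$ by the $k$-th largest picked residual, or by $\infty$ if $k<1$. For every $P$ and every decision-driven rule, with probability at least $1-\delta$,*
$$
\mathbb P\{Y_t\notin\mathcal I_t\mid Z_1,\dots,Z_{t-1},\ S_t=1\}\le\alpha .
$$
*Using $\delta/(t(t+1))$ in place of $\delta$ at time $t$ gives $\mathrm{FCR}(T)\le\alpha+\delta$ for all $T$.*

By Theorem 2, some dependence on $t$ is necessary in the last statement.

## 5 Conclusion

We have quantified the cost of calibrating on the data that drove a decision-driven selection. It is one standard error of coverage at a fixed time. For the FCR it is a factor of about $\min\{\log(1/\alpha),\log\log H\}$, until the horizon reaches tower height of order $1/\alpha$.

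Three questions remain. The first is the value of $\mathrm{FCR}^*$ at conventional levels such as $\alpha=0.1$. The second is whether specific online testing procedures come close to the worst case. The third is the extension to dependent data, where the conditional independence used in our proofs fails.

## References

- Bao, Y., Huo, Y., Ren, H. and Zou, C. (2024). CAP: A general algorithm for online selective conformal prediction with FCR control. arXiv:2403.07728, revised version.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Benjamini, Y. and Yekutieli, D. (2005). False discovery rate–adjusted multiple confidence intervals for selected parameters. *JASA* 100.
- Blanc, G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
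- Humbert, P., Gazin, U., Heller, R. and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.
- Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.
- Jin, Y. and Ren, Z. (2025). Confidence on the focal: conformal prediction with selection-conditional coverage. *JRSS B*.
- Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* 27.
- Liu, Z., Attias, I. and Roy, D. M. (2024). Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Sale, Y. and Ramdas, A. (2025). Online selective conformal prediction: errors and solutions. arXiv:2503.16809.
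- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* 23.
- Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Weinstein, A. and Ramdas, A. (2020). Online control of the false coverage rate and false sign rate. *ICML*.
- Zheng, M. and Jin, Y. (2026). Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018.

# Appendix

## A Preliminaries

### A.1 Notation

Write $Pf=\int f\,dP$, and $\|\cdot\|$ for the norm of $L^2(P)$. Let $A_t=\{(x,y):\Pi_t(x)=1\}$. Put $B_t=A_t$ if $S_t=1$ and $B_t=A_t^c$ otherwise. Define
$$
a_t=P(A_t),\quad w_t=(t-1)a_t,\quad L_t=\frac{\mathbf 1_{B_t}}{P(B_t)},\quad v_t=\sum_{s\le t}L_s,\quad \nu_t(f)=P(v_tf).
$$
With $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$, summing over the two values of $S_t$ gives
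$$
\mathbb E_{t-1}L_t=1,\qquad\mathbb E_{t-1}\|L_t-1\|^2\le1,\qquad\mathbb E_{t-1}P|L_t-1|\le4a_t.\tag{A.1}
$$

A given decision sequence occurs exactly when $Z_s\in B_s$ for all $s$. Hence, given $\mathcal G_T$, the observations $Z_s$, $s\le T$, are independent with $P$-densities $L_s$.

Let $\beta_t=\mathbb P\{Y_t\notin\mathcal I_t\mid\mathcal G_{t-1},S_t=1\}$, with $\beta_t=0$ if $a_t=0$. For a nonnegative $(\mathcal G_t)$-predictable sequence $\xi_t$, write
$$
\mathrm{Avg}(\xi_t)=\mathbb E\Big[\frac{\sum_{t\le T}S_t\xi_t}{1\vee N_T}\Big].
$$
Conditioning on $\mathcal G_T$ gives $\mathrm{FCR}(T)=\mathrm{Avg}(\beta_t)$. We often use $1\wedge(x+y)\le(1\wedge x)+(1\wedge y)$, and $1\wedge Mx\le M(1\wedge x)$ for $M\ge1$.

### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $h_t(z)=\mathbf 1_{A_t}(z)\,\mathbb P\{R(z)>q_t\mid\mathcal G_{t-1}\}$. Then $(t-1)Ph_t=w_t\beta_t$ and*
$$
\nu_{t-1}(h_t)\le\alpha\,\nu_{t-1}(A_t)+\alpha .
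$$
*If $R$ has a continuous law, then also $\nu_{t-1}(h_t)\ge\alpha\,\nu_{t-1}(A_t)-2$.*

*Proof.* The identity is the definition of $\beta_t$. Condition on $\mathcal G_{t-1}$, write $\mathcal C=\widehat{\mathcal C}_t$, and let $Z_s'$ be an independent copy of $Z_s$. Then $\nu_{t-1}(h_t)$ is the sum over $s<t$ of the probabilities that $Z_s'\in A_t$ and
$$
1+\#\{j\in\mathcal C:R_j\ge R(Z_s')\}\le\alpha(|\mathcal C|+1).\tag{A.2}
$$
This implies $1+\#\{j\in\mathcal C\setminus\{s\}:R_j\ge R(Z_s')\}\le\alpha(|\mathcal C\setminus\{s\}|+2)$, which does not involve $Z_s$. We may therefore replace $Z_s'$ by $Z_s$. The event becomes $s\in\mathcal C$ and $\#\{j\in\mathcal C:R_j\ge R_s\}\le\alpha(|\mathcal C|+1)$. At most $\alpha(|\mathcal C|+1)$ indices satisfy it, and $\mathbb E_{t-1}|\mathcal C|=\nu_{t-1}(A_t)$.

Conversely, (A.2) is implied by $2+\#\{j\in\mathcal C\setminus\{s\}:R_j\ge R(Z_s')\}\le\alpha(|\mathcal C\setminus\{s\}|+1)$. After the same replacement, and without ties, at least $\alpha|\mathcal C|-2$ indices satisfy this. ∎

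The next lemma converts a drift inequality into a bound with the random denominator $N_T$.

**Lemma A.2.** *Let $V_t\ge0$ be adapted to $(\mathcal G_t)$, with $V_0\le1$. Suppose that for some $\rho\in(0,1]$ and $K\ge2$,*
$$
\mathbb E_{t-1}V_t\le\Big(1-\frac\rho t\mathbf 1\{V_{t-1}\ge K\}\Big)V_{t-1}+a_t .
$$
*Then for $\gamma\in(0,1/2)$,*
$$
\mathrm{Avg}\Big(1\wedge\frac{V_{t-1}^\gamma\mathbf 1\{V_{t-1}\ge K\}}{t\,a_t}\Big)\le C_\gamma\,\rho^{-1}K^{2\gamma-1}.
$$

*Proof.* Fix $M\ge K$. Put $\xi_t=1\wedge\big(\rho\mathbf 1\{V_{t-1}\ge M\}/(ta_t)\big)$, $\Xi_t=\sum_{s\le t}S_s\xi_s$ and $U_t=1+V_t/M$. Since $V/M\ge U/2$ when $V\ge M$,
$$
\mathbb E_{t-1}U_t\le U_{t-1}+a_t/M-a_t\xi_tU_{t-1}/2 .
$$
As $U\ge1$, the process $U_t+\Xi_t/2-N_t/M$ is a supermartingale. Stop it at the earlier of $T$ and the $r$-th selection. The stopped value of $\Xi$ has mean at most $4r/M$. The event $r/2<N_T\le r$ thus contributes at most $8/M$ to $\mathrm{Avg}(\xi_t)$. We use this for $r=1,2,4,\dots,2^{\lceil\log_2M\rceil}$.

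For $N_T>M$, we use three nonnegative supermartingales:
$$
U_t\exp\Big\{\sum_{s\le t}\Big(\frac{a_s\xi_s}2-\frac{a_s}M\Big)\Big\},\qquad\exp\Big\{\Xi_t-2\sum_{s\le t}a_s\xi_s\Big\},\qquad\exp\Big\{\frac12\sum_{s\le t}a_s-N_t\Big\}.
$$
Let $W$ be the largest positive part of their logarithms at time $T$, so that $\mathbb EW\le4$. Chaining the three resulting inequalities gives $\Xi_T\le8N_T/M+9W$. The event $N_T>M$ therefore contributes at most $44/M$. In total, $\mathrm{Avg}(\xi_t)\le C(\log M)/M$.

The sequence in the lemma is at most $\rho^{-1}\sum_M(2M)^\gamma\xi_t$, where $M$ runs over $K,2K,4K,\dots$ and $\xi_t$ is defined with that $M$. Summing the bounds finishes the proof. ∎

## B Proof of the upper bound in Theorem 1

### B.1 Regions with too few points

Fix $\theta\in[2/3,1)$ and put $b=-\log(1-\theta)$. Define
$$
\Phi_t=\sup_{-b\le g\le0}P\{v_tg-t(e^g-1)\},
$$
where the supremum is over measurable functions $g$. It is attained at $\log(v_t/t)$ clipped to $[-b,0]$, and $0\le\Phi_t\le t$. For $0\le h\le1$, taking $g=-bh$ and using $1-e^{-bh}\ge\theta h$ gives
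$$
\theta\,t\,Ph\le\Phi_t+b\,\nu_t(h).\tag{B.1}
$$

**Lemma B.1.** *There is $K_0=K_0(\theta)\ge1$ such that $V_t=e^{\theta\Phi_t}$ satisfies*
$$
\mathbb E_{t-1}V_t\le\big(1-t^{-1}\mathbf 1\{V_{t-1}\ge K_0\}\big)V_{t-1}+K_0\,(a_t\wedge t^{-1}).
$$

*Proof.* Constants here depend only on $\theta$. Put $\mu=a_t\wedge t^{-1}$ and $u'=(v_{t-1}+1)/t$. Let $g$ attain $\Phi_t$, and let $g'$ be $\log u'$ clipped to $[-b,0]$. The function $g'$ is $\mathcal G_{t-1}$-measurable, and it maximizes the objective with $v_t$ replaced by $v_{t-1}+1$. Hence
$$
\begin{aligned}
\Phi_t&\le P\{(v_{t-1}+1)g'-t(e^{g'}-1)\}+P\{(L_t-1)g\}\\
&\le\Phi_{t-1}+P(L_tg')-P(e^{g'}-1)+r,
\end{aligned}
$$
where $r=P(|L_t-1|\,|g-g'|)$. We have $|g-g'|\le b\wedge(e^b|L_t-1|/t)$. Thus $r\le2b$, and (A.1) gives $\mathbb E_{t-1}(e^{\theta r}-1)\le C\mu$.

By Jensen's inequality, $e^{\theta P(L_tg')}\le P(L_te^{\theta g'})\le1$. It follows that $\mathbb E_{t-1}e^{\theta P(L_tg')+\theta r}\le Pe^{\theta g'}+C\mu$, and so
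$$
\mathbb E_{t-1}e^{\theta(\Phi_t-\Phi_{t-1})}\le\exp\big\{-P(\theta e^{g'}+1-\theta-e^{\theta g'})+C\mu\big\}.
$$
For $x\in(0,1]$ we have $\theta x+1-\theta-x^\theta\ge\theta(1-\theta)(1-x)^2/2$. Also $1-e^{g'}\ge\theta(1-u')_+$.

For $t\ge2$ put $u=v_{t-1}/(t-1)$. Then $1-u'=(1-1/t)(1-u)$. Moreover $\Phi_{t-1}\le(t-1)P\{(1-u)_+^2\}$, because $u\log u-u+1\le(1-u)^2$. Therefore
$$
\mathbb E_{t-1}V_t\le V_{t-1}\big(1-c\,\Phi_{t-1}/t+C'\mu\big)
$$
for some $c,C'>0$. This also holds at $t=1$, since $\Phi_0=0$.

If $\Phi_{t-1}\ge x_0=(C'+1)/c$, the right side is at most $(1-1/t)V_{t-1}$. Otherwise it is at most $V_{t-1}+C'e^{\theta x_0}\mu$. Take $K_0=(C'+1)e^{\theta x_0}$. ∎

### B.2 Regions with too many points

**Lemma B.2.** *Fix $\varepsilon\in(0,1)$. If $\alpha$ is below a constant depending only on $\varepsilon$, there are predictable $E_t\in\{0\}\cup[1,\infty]$, $2\le t\le T$, such that*
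$$
\nu_{t-1}(A_t)\le(1+\varepsilon)w_t+\log^*H+\frac\varepsilon\alpha+E_t,\qquad\mathrm{Avg}\Big(1\wedge\frac{E_t}{\alpha w_t}\Big)\le4\alpha .
$$

*Proof.* Put
$$
p_s=a_s\wedge(1-a_s),\qquad\zeta_0=\alpha^{1/2},\qquad\lambda_j=16\,\zeta_j^{-1/8},\qquad\zeta_{j+1}=e^{-\lambda_j/16}.
$$
Call round $s$ *regular* if $sp_s\ge\zeta_0$, and of *level* $j$ if $\zeta_{j+1}\le sp_s<\zeta_j$. A round that is not regular is a *hit* if $Z_s$ falls in the cell of probability $p_s$.

We bound the terms of $\nu_{t-1}(A_t)=\sum_{s<t}P(A_t\mid B_s)$ by type. A round that is neither regular nor a hit contributes at most $a_t/(1-\zeta_0)$. Below we use $w_t\ge ta_t/2$ and take $\alpha$ small without further mention.

*Step 1: regular rounds.* Let $M_t$ be the sum of $L_s-1$ over regular $s\le t$. Put $W_t=\sqrt{\zeta_0/t}\,\|M_t\|$ and $W_0=0$. The regular rounds contribute $a_t$ each, plus
$$
P(M_{t-1}\mathbf 1_{A_t})\le W_{t-1}\sqrt{w_t/\zeta_0}\le\frac{\varepsilon w_t}4+\frac{\alpha^{-3/4}}\varepsilon+E_t',\qquad E_t'=\frac{W_{t-1}^2}{\varepsilon\zeta_0}\mathbf 1\{W_{t-1}>\alpha^{-1/8}\}.
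$$

We use the $\cosh$ argument of Pinelis (1994). In a Hilbert space, the second derivative of $\tau\mapsto\cosh\|x+\tau\Delta\|$ is at most $\|\Delta\|^2\cosh\|x+\tau\Delta\|$, because $\sinh r\le r\cosh r$. On a regular round, $\Delta=\sqrt{\zeta_0/t}\,(L_t-1)$ is centered, $\|\Delta\|\le1$, and $\mathbb E_{t-1}\|\Delta\|^2\le\zeta_0/t\le a_t\wedge t^{-1}$. So on every round,
$$
\mathbb E_{t-1}\cosh W_t\le\cosh\big(W_{t-1}\sqrt{1-1/t}\big)\,\{1+2(a_t\wedge t^{-1})\}.
$$
If $W_{t-1}\ge20$, then $t\ge2$ and the first factor is at most $e^{-9/t}\cosh W_{t-1}$. Hence $V_t=\cosh W_t/(2\cosh20)$ satisfies Lemma A.2 with $\rho=1$ and $K=\cosh(\alpha^{-1/8})/(2\cosh20)$. Since $W^2\le CV^{1/4}$,
$$
\mathrm{Avg}\Big(1\wedge\frac{E_t'}{\alpha w_t}\Big)\le C\varepsilon^{-1}\alpha^{-3/2}K^{-1/2}\le\alpha .
$$

*Step 2: the contribution of one level.* Fix $j$ and write $\lambda=\lambda_j$. Define the discounted count $U_t=\sum_s(s/t)^{1/\lambda}$, summed over level-$j$ hits $s\le t$. With $x_s=(s/(t-1))^{1/\lambda}$, such a hit at $s<t$ contributes at most
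$$
1\wedge\frac{a_t}{p_s}\le1\wedge w_t(e^{1/16}x_s)^\lambda .
$$
Let $\Gamma$ be the total contribution of level $j$, and let $U=U_{t-1}=\sum_sx_s$. From $1\wedge x\le x^{1/\lambda}$ we get
$$
\Gamma\le2U(1+\sqrt{w_t})\le w_t/\lambda+2U+\lambda U^2.\tag{B.2}
$$
If $U\le3/2$, at most one hit has $x_s>3/4$. Each other hit contributes at most $0.8^\lambda(4x_s/3)w_t$. In that case
$$
\Gamma\le1+2\cdot0.8^\lambda w_t\le1+w_t/\lambda.\tag{B.3}
$$

Put $u_0=\alpha^{-1/4}$, $u_j=3/2$ for $j\ge1$, and $E_t^j=2\lambda U^2\mathbf 1\{U>u_j\}$. By (B.2), level $0$ contributes at most $w_t/\lambda_0+32\alpha^{-9/16}+E_t^0$. By (B.2) and (B.3), each level $j\ge1$ contributes at most $w_t/\lambda_j+1+E_t^j$.

*Step 3: a level rarely exceeds $u_j$.* Let $e^\kappa=1/(2\lambda\zeta_j)=\zeta_j^{-7/8}/32$ and $V_t=(e^{\kappa U_t}-1)/(e^\kappa-1)$. Discounting multiplies $U$ by at most $1-1/(\lambda t)$. By convexity it multiplies $V$ by at most the same factor. A level-$j$ hit then maps $V$ to $e^\kappa V+1$, and has probability at most $a_t\wedge(\zeta_j/t)$. Therefore
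$$
\mathbb E_{t-1}V_t\le\Big(1-\frac1{2\lambda t}\Big)V_{t-1}+a_t .
$$
For $U\ge1$ we have $V\ge e^{\kappa(U-1)}$, so $U^2\le CV^{1/16}$. Lemma A.2 with $\gamma=1/16$ and $K=e^{\kappa(u_j-1)}$ gives
$$
\mathrm{Avg}\Big(1\wedge\frac{E_t^j}{\alpha w_t}\Big)\le C\alpha^{-1}\lambda_j^2\,e^{-7\kappa(u_j-1)/8}.
$$
For $j=0$ this is at most $\alpha$. For $j\ge1$ it is at most $C\alpha^{-1}\zeta_j^{1/8}$. These last terms sum to at most $\alpha$, since $\zeta_1=\exp(-\alpha^{-1/16})$.

*Step 4: the number of levels.* The numbers $z_j=\zeta_j^{-1/16}$ satisfy $z_{j+1}=e^{z_j^2/16}\ge e^{z_j}$. For $J=\log^*H+1$ we thus have $1/\zeta_J\ge H^2\vee\alpha^{-4}\ge H\alpha^{-2}$. A hit of level $J$ or higher occurs by time $T$ with probability at most
$$
\zeta_J\sum_{n<s\le T}\frac1s\le\frac{\zeta_JT}{n+1}\le\frac{\zeta_JH}\alpha\le\alpha .
$$
Set $E_t=\infty$ after such a hit, and $E_t=E_t'+\sum_{j<J}E_t^j$ otherwise. There are $\log^*H$ levels with $1\le j<J$. Both $\zeta_0$ and $\sum_j1/\lambda_j$ tend to zero with $\alpha$, so adding the contributions proves the lemma. ∎

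### B.3 Conclusion of the proof

Put $d=\alpha^{-1}-\log^*H\ge\eta/\alpha$. Fix $\varepsilon\le\eta/6$, and set $\theta=1-\varepsilon$ and
$$
w_*=\frac{d-3\varepsilon/\alpha}{1+\varepsilon}\ge\frac\eta{4\alpha}.
$$
Constants now depend on $\varepsilon$ and $\eta$. We may assume $\alpha$ is small, since $\mathrm{FCR}\le1$. There are three cases.

- Suppose $w_t<w_*$ and $E_t=0$. Lemma B.2 gives $\nu_{t-1}(A_t)\le(1-2\varepsilon)/\alpha$. Miscoverage requires $|\widehat{\mathcal C}_t|\ge\alpha^{-1}-1\ge(1-\varepsilon)/\alpha$. Given $\mathcal G_{t-1}$, this count is a sum of independent indicators with mean $\nu_{t-1}(A_t)$. Chebyshev's inequality gives $\beta_t\le\alpha/\varepsilon^2$.
- Suppose $w_t<w_*$ and $E_t\ge1$. Then $E_t/(\alpha w_t)\ge1\ge\beta_t$.
- Suppose $w_t\ge w_*$. Apply (B.1) to $h_t$, followed by Lemmas A.1 and B.2. This gives $\theta w_t\beta_t\le\Phi_{t-1}+b\alpha(2w_t+E_t)+3b$.

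In every case,
$$
\beta_t\le\xi_t+C\alpha+C\Big(1\wedge\frac{E_t}{\alpha w_t}\Big),\qquad\xi_t=1\wedge\frac{\Phi_{t-1}}{\theta(w_t\vee w_*)}.
$$
Also $\beta_t=0$ for $t\le t_0=n\vee(\lceil1/\alpha\rceil-1)$. By Lemma B.2, $\mathrm{FCR}(T)\le\mathrm{Avg}(\xi_t\mathbf 1\{t>t_0\})+C\alpha$. We bound the remaining term in two ways.

First, let $x=\theta^{-2}\log(1/\alpha)$ and split according to whether $\Phi_{t-1}\le x$. By Lemma B.1, Lemma A.2 applies to $e^{\theta\Phi_t}/K_0$ with $\rho=1$, $K=e^{\theta x}/K_0$ and $\gamma=\varepsilon/2$. Here $K^{2\gamma-1}=K_0^\theta\alpha$, so
$$
\mathrm{Avg}(\xi_t\mathbf 1\{t>t_0\})\le\frac{\log(1/\alpha)}{\theta^3w_*}+C\alpha .
$$

Second, let $V_t=e^{\theta\Phi_t}$. Lemma B.1 gives $\mathbb EV_t\le(1-1/t)\mathbb EV_{t-1}+2K_0/t$, so $\mathbb EV_t\le2K_0$ for all $t$. The process $V_t+K_0\sum_{t<s\le T}1/s$ is a nonnegative supermartingale, and $T/t_0\le2H$. The maximal inequality gives
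$$
\mathbb P\Big\{\max_{t_0\le t\le T}V_t\ge u\Big\}\le\frac{K_0(2+\log2H)}u .
$$
Integrating the tail, $\mathbb E\max_{t_0\le t\le T}\Phi_t\le\theta^{-1}\log\log(eH)+C$. Hence
$$
\mathrm{Avg}(\xi_t\mathbf 1\{t>t_0\})\le\frac{\log\log(eH)}{\theta^2w_*}+C\alpha .
$$

Thus $\mathrm{FCR}(T)\le\ell/(\theta^3w_*)+C\alpha$. Since $w_*\ge d(1-3\varepsilon/\eta)/(1+\varepsilon)$, taking $\varepsilon$ small in terms of $\eta$ finishes the proof. ∎

## C Proofs of the FCR lower bounds

In this section $X$ is uniform on $[0,1]$. We describe a rule by the set of features that it selects.

### C.1 Planting calibration points

**Lemma C.1.** *Let $J,t_0\ge1$ be integers and $y\ge4$. Define $y_J=y$ and $y_{k-1}=2y_ke^{y_k^2}$. Suppose a rule starts selecting after time $t_0$, and uses a set of probability $1/(y_kt)$ at time $t$ while it waits for its $k$-th selection, $k\le J$. Let $\tau$ be the time of the $J$-th selection. On an event determined by the decisions up to $\tau$, with probability at least $1-2e^{-y}$:*

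1. *each of the $J$ sets in which a selection occurred has probability at most $1/(y\tau)$;*
2. *$y\tau\le t_0\,\mathrm{tow}(J+\log^*(y^3))$.*

*Proof.* If the selection probability is at least $c/t$ at each time $t>s$, then for $\rho\ge2$,
$$
\mathbb P\{\text{no selection in }(s,\rho s]\mid\mathcal G_s\}\le(\rho/2)^{-c}.\tag{C.1}
$$
Let $\tau_k$ be the selection times, with $\tau_0=t_0$. By (C.1), $\tau_k\le2e^{y_k^2}\tau_{k-1}$ holds for all $k\le J$, except with probability at most $\sum_ke^{-y_k}\le2e^{-y}$.

On this event $y_k\tau_k$ is nonincreasing in $k$. This gives the first claim, and also $y\tau\le y_0t_0$. The second claim follows from $y_{k-1}^3\le\exp(y_k^3)$, which holds for $y_k\ge4$. ∎

We call these $J$ observations *planted*, and write $F$ for the union of the $J$ sets in which they were selected.

### C.2 Proof of Theorem 2

Let $q$ be finite at $\{r_1,\dots,r_J\}$. Split $[0,1]$ into $J+1$ equal intervals with left endpoints $e_1,\dots,e_{J+1}$. Let the residual be $r_k$ on the $k$-th interval, and $q(\{r_1,\dots,r_J\})+1$ on the last. Put
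$$
c=\varepsilon/16,\qquad r=\lceil J/c\rceil,\qquad Q=\{2(r/c)^{1/c}\}^r,\qquad y=JQ/c^2,\qquad t_0=n+J+1 .
$$
Plant $J$ points using the sets $[e_k,e_k+1/(y_kt)]$. Then use $F\cup[e_{J+1},e_{J+1}+c/t]$ until $r$ more selections have occurred, at times $\sigma_1<\dots<\sigma_r$. Select nothing afterwards.

Condition on the decisions up to $\tau$, on the event of Lemma C.1. Since $\log^*(y^3)\le\log^*(J/\varepsilon)+C$, we have $Q\tau\le T$. For $\tau<t\le Q\tau$ we have $P(F)\le c^2/t$, so $c/t\le a_t\le2c/t$ during the second stage. By (C.1), $\sigma_r\le Q\tau$ with probability at least $1-c$.

The selection at $t=\sigma_k\le Q\tau$ is miscovered unless $X_t\in F$ or the pick contains a point that was not planted. Given the decisions, the probability of this exception is at most
$$
c+\sum_{s<t:\,S_s=0}\frac{a_t}{1-a_s}+\sum_{i<k}\frac{a_t}{a_{\sigma_i}}\le5c+2\sum_{i<k}\frac{\sigma_i}{\sigma_k}.
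$$
Moreover,
$$
\mathbb E\Big[\frac{\sigma_i}{\sigma_{i+1}}\mathbf 1\{\sigma_{i+1}\le Q\tau\}\ \Big|\ \mathcal G_{\sigma_i}\Big]\le\sum_{t>\sigma_i}\frac{2c\,\sigma_i}{t^2}\le2c .
$$
Hence $\mathbb E[\mathbf 1\{\sigma_k\le Q\tau\}\sum_{i<k}\sigma_i/\sigma_k]\le2c/(1-2c)\le4c$. Each of the $r$ selections therefore occurs by time $T$ and is miscovered with probability at least $1-14c$. As $N_T\le J+r$,
$$
\mathrm{FCR}(T)\ge(1-2e^{-y})(1-14c)\frac r{J+r}\ge1-16c .
$$

For Algorithm 1, take instead $R=X$, all $e_k=0$, and the second-stage sets $[0,c/t]$. These contain $F$ for $t\le Q\tau$. Outside the same exception, $R_t$ exceeds all $J$ picked residuals. This is a miscoverage because $\alpha(J+1)\ge1$. ∎

### C.3 Proof of the lower bound in Theorem 1

Let $R=X$, and fix $\varepsilon$ small in terms of $\eta$. We may assume that $\ell$, and hence $1/\alpha$, is large in terms of $\varepsilon$. Otherwise the term $C_\eta\alpha$ makes the claim trivial. Put
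$$
x=(1-\varepsilon)\ell,\qquad J=(\log^*H-\lceil\varepsilon/\alpha\rceil)_+,\qquad d'=\alpha^{-1}-J,\qquad w=(1+4\varepsilon)d',
$$
$$
\rho=\lceil x/\varepsilon\rceil,\qquad k=\lceil8e^x/\varepsilon\rceil,\qquad I=k\vee J,\qquad y=2\rho^I,\qquad t_0=\lceil n\vee\alpha^{-1}\rceil .
$$
With $d=\alpha^{-1}-\log^*H$, we have $\eta/\alpha\le d'\le(1+2\varepsilon/\eta)d$. Since $e^x\le\alpha^{-(1-\varepsilon)}$, we also have $kx\le\varepsilon d'$ and $I\le1/\alpha$.

*The rule.* If $J\ge1$, plant $J$ points by Lemma C.1, using intervals with left endpoint $0$. We condition on the decisions up to $\tau$, on the event of that lemma, which has probability at least $1-\varepsilon$. If $J=0$, put $\tau=t_0$ and $F=\emptyset$.

Let $t_i=\tau\rho^i$. For $i=1,\dots,I$, block $i$ has two phases.

- *Search.* During $(2t_{i-1},t_i]$, use $D_i=[1-x/t_i,1]$. If a selection occurs, abandon the block.
- *Burst.* If none occurred, use $F\cup[1-w/t_i,1]$ during $(t_i,2t_i]$, until $k$ selections have been made.

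Select nothing at other times. All these sets have probability at most $1/2$, and $P(F)\le1/t_i$.

*The rule ends by time $T$.* It ends at time $y\tau$. If $J=0$, then $\log(2y)=\log4+k\log\rho\le e^\ell-1\le\log H$. If $J\ge1$, then $\log^*(y^3)\le\varepsilon/\alpha-2$, so Lemma C.1 gives $y\tau\le t_0\,\mathrm{tow}(\log^*H-2)\le t_0\log H$. In both cases $y\tau\le t_0H/2\le T$.

*Miscoverage during a burst.* Condition on the decisions up to a selection at time $t$ in burst $i$. Consider three events.

- The feature $X_t$ lies in $D_i$. This has probability at least $x/(w+1)$, independently of earlier points.
- No earlier feature lies in $D_i$. Unselected rounds up to $2t_{i-1}$ contribute at most $4x/\rho\le4\varepsilon$ to the expected count. Selections in an earlier block $j$ contribute at most $t_j/t_i$, and these terms sum to at most $\varepsilon$. Earlier selections in this burst contribute at most $kx/w\le\varepsilon$. All other rounds contribute nothing. The event thus has probability at least $1-6\varepsilon$.
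- At least $d'$ points from search $i$ are picked. Their number is binomial with mean at least $(1-\varepsilon)(w-x)\ge(1+\varepsilon)d'$. By Chebyshev's inequality, the event has probability at least $1-\varepsilon$.

When all three occur, $|\widehat{\mathcal C}_t|\ge J+d'=1/\alpha$ and $R_t$ exceeds every picked residual. Hence $\beta_t\ge(1-7\varepsilon)x/(w+1)$.

*Most selections occur in bursts.* The blocks are independent. A search makes no selection with probability at least $(1-x/t_i)^{t_i-x}\ge e^{-x}$. A burst then reaches $k$ selections with probability at least $1/2$, by Chebyshev's inequality and $w\ge2k$.

By Chebyshev's inequality again, at least $Ie^{-x}/4$ bursts are completed, with probability at least $1-8e^x/I\ge1-\varepsilon$. They contain at least $2I/\varepsilon$ selections, while at most $I+J\le2I$ selections lie outside bursts. Therefore
$$
\mathrm{FCR}(T)=\mathrm{Avg}(\beta_t)\ge(1-\varepsilon)^3(1-7\varepsilon)\frac x{w+1}\ge(1-\eta)\frac\ell d
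$$
for $\varepsilon$ small enough. ∎

Corollary 3.1 follows by applying Theorem 2 to $J\le(1-\varepsilon)\log^*T$, and Theorem 1 with $\eta=\varepsilon/(1+\varepsilon)$.

## D Proofs for coverage at a fixed time

Throughout this section, $\sigma^2=\alpha(1-\alpha)$.

### D.1 Proof of Theorem 3

Put $m=t-1$, $M=v_m-m$, $D_t=\|M\|^2/m$ and $f=h_t-\alpha\mathbf 1_{A_t}$. By (A.1) and orthogonality of martingale increments, $\mathbb ED_t\le1$. By Lemma A.1,
$$
u:=w_t(\beta_t-\alpha)=mPf=\nu_m(f)-P(Mf),\qquad\nu_m(f)\le\alpha.\tag{D.1}
$$

*Part 1.* Since $h_t^2\le h_t$, we have $mPf^2\le w_t\sigma^2+(1-2\alpha)u$. If $u\ge0$, the Cauchy–Schwarz inequality gives $u\le\alpha+\sqrt{D_t(w_t\sigma^2+u)}$. Solving this quadratic inequality, we obtain in all cases
$$
w_t(\beta_t-\alpha)\le\sigma\sqrt{D_tw_t}+D_t+2\alpha.\tag{D.2}
$$
The left side has mean $m_t\big(\mathbb P\{Y_t\notin\mathcal I_t\mid S_t=1\}-\alpha\big)$. The right side has mean at most $\sigma\sqrt{m_t}+1+2\alpha$.

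*Part 2.* Let $X$ be uniform on $[0,1]$ and $R=X$. Fix $p\in(0,\varepsilon\wedge\frac12)$ and put $c=(1-p)/(\sigma\sqrt p)$. Split $[0,1]$ into $k$ equal cells $I_j$. Let $g=1-\alpha$ on the cells contained in $[1-\alpha,1]$ and $g=-\alpha$ on the others, and write $g_j$ for its value on $I_j$. Limits below are taken as $m\to\infty$ and then $k\to\infty$.

A round that uses $I_j$ as its selection set adds $\xi(\mathbf 1_{I_j}-1/k)$ to $M/\sqrt m$. Here $\xi$ is a centered function of the decision, with variance $k^2/((k-1)m)$ and size at most $k/\sqrt m$.

Take the cells in turn. Use $I_j$ until the sum $W_j$ of its increments $\xi$ leaves the interval with endpoints $-cg_j$ and $cg_jp/(1-p)$. Mark the cell if the exit is at $-cg_j$. This is the classical embedding of a two-point law in a random walk.

By Donsker's theorem, each cell is marked independently with limiting probability $p$. Its duration divided by $m$ converges in law to a Brownian exit time, with mean at most $(1-p)g_j^2/(k\sigma^2)$ and variance $O(k^{-2})$. These bounds on the means sum to $1-p+O(1/k)$. So all cells are finished by time $m$ with probability tending to one. On that event let $A_t$ be the union of the marked cells, and otherwise let $A_t=\emptyset$.

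By the law of large numbers, $P(A_t\cap[0,x])\to px$ in probability for each $x$. For fixed $k$ there are finitely many possible sets $A_t$, so the Glivenko–Cantelli theorem gives $q_t\to1-\alpha$. Hence $\|f-g\mathbf 1_{A_t}\|\to0$, $P(g\mathbf 1_{A_t})\to0$ and $P(g^2\mathbf 1_{A_t})\to p\sigma^2$.

Now $M/\sqrt m=W-PW$, where $W=\sum_jW_j\mathbf 1_{I_j}$ is bounded and equals $-cg+o(1)$ on $A_t$. Bounded convergence gives
$$
-\mathbb E\,P(Mf)/\sqrt m\to cp\sigma^2=(1-p)\sigma\sqrt p .
$$
Lemma A.1 gives $\nu_m(f)\ge-2$, and $m_t/m\to p$. The claim follows from (D.1) and $p<\varepsilon$.

*Part 3.* For $t\ge2$ put $x_t=(D_t+2\alpha)/w_t$. By (D.2) and $\beta_t\le1$, we have $\beta_t\le\alpha+\frac32\sqrt{x_t}$. Also $\beta_1=0$. The sum $\Sigma=\sum_{2\le t\le T}S_tx_t$ satisfies
$$
\mathbb E\Sigma\le\sum_{m=n\vee1}^{T-1}\frac3m\le3\log\frac{eT}{n\vee1}.
$$
Two applications of the Cauchy–Schwarz inequality give
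$$
\mathrm{FCR}(T)-\alpha\le\tfrac32\,\mathbb E\sqrt{\Sigma/(1\vee N_T)}\le\tfrac32\sqrt{\mathbb E\Sigma\ \mathbb E[1/(1\vee N_T)]}.\qquad∎
$$

### D.2 Proof of Theorem 4

Assume $b\ge1$ and fix $\gamma>0$. The questions form a finite tree. At each node, the answers so far say that $Z_i\in B_i$ for each $i$, and $j_i$ questions about $Z_i$ remain available. Put $k_i=\gamma(2^{j_i}-1)/2$ and
$$
\Psi=\max_Q\ e^{-\mathrm{KL}(Q\|P)/\gamma}\prod_{i=1}^m\{Q(B_i)+k_i\}.
$$
Here $Q$ ranges over distributions on the atoms of positive $P$-probability in the finite algebra generated by all the questions. We ignore nodes of probability zero.

**Lemma D.1.** *The values at the two children of a node satisfy $\Psi_1+\Psi_2\le\Psi$.*

*Proof.* Suppose the question splits $B=B_i$ into $B'$ and $B''$. It replaces $k_i$ by $k'$, where $k_i=2k'+\gamma/2$.

The maximizer $Q^*$ at the node has full support, because the entropy term has infinite slope at the boundary. Put $q_1=Q^*(B')$, $q_2=Q^*(B'')$ and $x=q_1+q_2+k_i$. The first-order condition at $Q^*$, together with concavity of the logarithms of the other factors, gives for every $Q$
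$$
e^{-\mathrm{KL}(Q\|P)/\gamma}\prod_{l\ne i}\{Q(B_l)+k_l\}\le\frac\Psi x\exp\Big\{-\frac{Q(B)-q_1-q_2}x-\frac{\mathrm{KL}(Q\|Q^*)}\gamma\Big\}.
$$

For $j=1,2$ let $r_j=x(q_j+k'+\gamma/2)/(x+\gamma/2)$, and put $s=\gamma r_2/(r_1x)$. Then
$$
r_1+r_2=x,\qquad q_1+k'=r_1(1-s/2),\qquad q_2\le r_2 .
$$
Multiply the previous inequality by $Q(B')+k'\le r_1\exp\{(Q(B')+k')/r_1-1\}$. Next apply
$$
Q\varphi-\mathrm{KL}(Q\|Q^*)/\gamma\le\gamma^{-1}\log Q^*e^{\gamma\varphi}\le\gamma^{-1}Q^*(e^{\gamma\varphi}-1)
$$
with $\varphi=\mathbf 1_{B'}/r_1-\mathbf 1_B/x$. The function $\gamma\varphi$ equals $s$ on $B'$ and $-\gamma/x$ on $B''$. With $\psi(u)=e^u-1-u$, we obtain
$$
\log\frac{x\Psi_1}{r_1\Psi}\le-\frac s2+\frac{q_1\psi(s)+q_2\psi(-\gamma/x)}\gamma .
$$
We have $(1-s/2)\psi(s)\le s^2/2$ for $0\le s\le2$, and $\psi(-u)\le u^2/2$ for $u\ge0$. The last fraction is therefore at most
$$
\frac{r_1s^2}{2\gamma}+\frac{r_2\gamma}{2x^2}=\frac s2\Big(\frac{r_2}x+\frac{r_1}x\Big)=\frac s2 .
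$$
So $\Psi_1\le\Psi r_1/x$. By symmetry $\Psi_2\le\Psi r_2/x$. ∎

At the root, $\Psi=\{1+\gamma(2^b-1)/2\}^m$. By Lemma D.1, the values at the leaves sum to at most $e^{m\gamma(2^b-1)/2}$.

Fix $z'\in(0,z)$ and a leaf, with its $f$ and $u$. Let $\Lambda(\lambda)=\log Pe^{\lambda f}$, and take the smallest $\lambda\ge0$ with $m\{\lambda u-\Lambda(\lambda)\}=z'^2/2$. By minimality, $\Lambda'(\lambda)\le u$. So the law $dQ=e^{\lambda f-\Lambda(\lambda)}dP$ has $\mathrm{KL}(Q\|P)\le z'^2/(2m)$. Restricting $Q$ to the finite algebra can only reduce this divergence.

On the event in the theorem, $\prod_i\frac{dQ}{dP}(Z_i)\ge e^{z'^2/2}$. The probability that the event occurs and this leaf is reached is thus at most
$$
e^{-z'^2/2}\prod_iQ(B_i)\le\exp\Big\{-\frac{z'^2}2+\frac{z'^2}{2m\gamma}\Big\}\,\Psi_{\mathrm{leaf}} .
$$
Sum over the leaves, choose $\gamma=z'/(m\sqrt{2^b-1})$, and let $z'\uparrow z$. ∎

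### D.3 Proof of Corollary 4.1

Histories with $a_t=0$ need no argument. Otherwise choose $r$ with $P(R>r\mid A_t)\le\alpha\le P(R\ge r\mid A_t)$. Let $h=\mathbf 1_{A_t}(\mathbf 1\{R>r\}+\pi\mathbf 1\{R=r\})$, with $\pi\in[0,1]$ chosen so that $Ph=\alpha a_t$.

The functions $f_1=\alpha\mathbf 1_{A_t}-h$ and $f_2=a_t-\mathbf 1_{A_t}$ are centered and determined by the decisions. Since $f_1\le\alpha$ and $Pf_1^2\le a_t\sigma^2$, the standard Bernstein and lower-tail estimates give
$$
\log Pe^{\lambda f_1}\le\frac{\lambda^2a_t\sigma^2}{2(1-\lambda\alpha/3)}\quad(0\le\lambda<3/\alpha),\qquad\log Pe^{\lambda f_2}\le\frac{\lambda^2a_t}2\quad(\lambda\ge0).
$$
Apply Theorem 4 to each with $b=1$, noting that $e^{-z^2/2+z}=\delta/2$. With probability at least $1-\delta$,
$$
\sum_{s<t}h(Z_s)>\alpha c-z\sigma\sqrt{w_t}-\alpha z^2/6\qquad\text{and}\qquad c>w_t-z\sqrt{w_t}.
$$
The second inequality gives $\sqrt{w_t}<\sqrt c+z$. The first then shows that at least $k$ picked residuals are at least $r$. The reported radius is therefore at least $r$, which proves the coverage claim.

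Given $\mathcal G_T$ and $Z_1,\dots,Z_{t-1}$, a selected $Z_t$ has law $P(\cdot\mid A_t)$. So $\mathrm{FCR}(T)$ is the expected average, over selected times, of the training-conditional miscoverage probabilities. With $\delta/(t(t+1))$ at time $t$, a union bound shows that all of them are at most $\alpha$ with probability at least $1-\delta$. Hence $\mathrm{FCR}(T)\le\alpha+\delta$. ∎
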